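\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\Tags}{\mathsf{Tags}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\PPr}[1]{\mathbf{Pr}\left[#1\right]}
\DeclareMathOperator{\TVD}{TVD}

\begin{document}
\allowdisplaybreaks

\title{Perfect Shuffling via Imperfect Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

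\begin{abstract}
We show that a perfect shuffler can be built from an imperfect one, without interaction or computational assumptions, at subpolynomial cost. In the $\gamma$-imperfect shuffle model of Ghazi et al.\ [ITC 2023], we give a protocol that reveals the multiset of the inputs of $n$ users and nothing else. For polylogarithmic input length and security parameter, each user sends $e^{O(\gamma)}2^{O(\sqrt{\log n\log\log n})}$ short messages, whereas earlier techniques need $\Omega(n)$ bits per user. Consequently, \emph{every} $(\eps,\delta)$-differentially private shuffle protocol can be compiled to the imperfect shuffle model with the same $\eps$, the same output distribution, and a negligible increase in $\delta$. This answers a question of Ghazi et al. We also show that a perfect shuffler can be emulated at cost $n^{o(1)}$ if and only if $\gamma=o(\log n)$, that a constant number of messages does not suffice, and that an additive protocol of polylogarithmic cost would yield locally decodable codes of near-linear length with polylogarithmically many queries.
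\end{abstract}

\section{Introduction}
Differential privacy (DP) is the standard way to limit what a published statistic discloses about one individual.

\begin{definition}[Differential privacy \cite{DMNS06,DKMMN06}]
A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\PPr{\mathcal A(x)\in E}\le e^{\eps}\PPr{\mathcal A(x')\in E}+\delta$ for every event $E$ and all datasets $x,x'$ that differ in the data of one user.
\end{definition}

When the data is spread over $n$ users, the attainable accuracy depends on whom they trust. A curator who sees the raw data can sum $n$ numbers in $[0,1]$ with error $O(1/\eps)$~\cite{DMNS06}. In the local model, where nobody is trusted, error $\Omega_\eps(\sqrt n)$ is unavoidable~\cite{CSS12}. In the shuffle model~\cite{Prochlo,EFMRTT19,CSUZZ19}, the messages pass through a uniformly random permutation, so that the curator learns only their multiset. This is enough for summation with error $O(1/\eps)$~\cite{BBGN20,GMPV20}, for frequency estimation with polylogarithmic error~\cite{GGKPV21}, and even for statistically secure computation of arbitrary functions~\cite{BEGI25}.

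These results assume that the permutation is uniform. Ghazi, Kumar, Manurangsi, Nelson, and Zhou~\cite{GKMNZ23} introduced a model in which it may be biased, and proved that the split-and-mix summation protocol~\cite{IKOS06} tolerates the bias. Their analysis is tailored to that protocol, and they asked for a general theorem that carries privacy guarantees from the perfect model to the imperfect one, if necessary with weaker privacy parameters. In this paper, we prove such a theorem, with no loss in $\eps$ or in accuracy.

\subsection{Model and Motivation}
Each of $n$ users sends $M$ messages, one in each of $M$ \emph{rounds}. The rounds are simultaneous, and users receive no messages. In round $\rho$, the message of user $i$ is placed in position $\pi_\rho(i)$, where $\pi_\rho$ is a permutation of $[n]$. The permutations are independent of the messages. The \emph{view} of the curator consists of the $M$ permuted sequences.

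\begin{definition}[$\gamma$-imperfect shuffler]\label{def:shuffler}
A random tuple $\calS=(\pi_1,\ldots,\pi_M)$ is a $\gamma$-imperfect shuffler if
\[\PPr{\calS=\vec\pi}\le e^{\gamma}\,\PPr{\calS=\vec\pi'}\]
whenever $\vec\pi'$ is obtained from $\vec\pi$ by exchanging the positions of two users in one round.
\end{definition}

The model of \cite{GKMNZ23} is the case of independent rounds. We allow correlations, which will let us also treat one imperfect shuffler acting on all $nM$ messages. A protocol may depend on $\gamma$, but not otherwise on the shuffler.

The motivating example of \cite{GKMNZ23} is a shuffle produced by random transmission times, in which clock skew makes some users tend to arrive early. Even for a small constant $\gamma$, such a permutation can be at total variation distance $1-2^{-\Omega(n)}$ from uniform. For instance, if half of the users tend to be early and all users send their inputs in the clear, then the curator can estimate the statistics of that half. We ask whether the users can remove all such leakage by encoding their inputs.

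\begin{definition}[Secure summation and emulators]\label{def:secure}
Suppose that the inputs are vectors, or multisets added with multiplicity. A protocol \emph{computes their sum with security error $\xi$} if, for every $\gamma$-imperfect shuffler,
\begin{enumerate}
\item the curator outputs $\sum_i x_i$ with probability $1$, and
\item $\TVD(\View(x),\View(x'))\le\xi$ whenever $\sum_i x_i=\sum_i x_i'$.
\end{enumerate}
It is \emph{$\sigma$-secure} if $\xi\le2^{-\sigma}$. It is \emph{robust} if all users run the same randomizer and the guarantees hold for any number $n'\in[n/2,n]$ of users. An \emph{$(s,\ell)$-emulator} is a protocol for summing multisets of at most $s$ strings from $\{0,1\}^\ell$.
\end{definition}

Thus an emulator reveals exactly what a perfect shuffler would. One can be obtained from known results, since shuffling reduces to the secure summation of sketches of dimension $\Theta(n)$~\cite{BBGLR20}, and \cite{GKMNZ23} provides secure summation for $\gamma\le\frac{\log\log n}{80}$. However, each user then sends $\Omega(n)$ bits to deliver one short string. We know of no earlier emulator with sublinear cost.

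\subsection{Our Contributions}
Our main result is an emulator with subpolynomial cost.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $1\le s\le n$, $\ell,\sigma\ge1$, and $\gamma\ge0$, and suppose that $\lambda:=\sigma+\gamma+\log(n\ell)\le n$. There is a robust $\sigma$-secure $(s,\ell)$-emulator in which each user sends
\[M=s^2\ell\cdot e^{3\gamma}\cdot 2^{O(\sqrt{\log n\,\log\lambda})}\]
messages of $O(\log n)$ bits. If $2^\ell\le n^{1-\alpha}$ for some $\alpha>0$, then $M=s\,e^{3\gamma}\lambda^{O(1/\alpha)}$ suffices.
\end{theorem}

The transfer theorem follows.

\begin{theorem}\label{thm:transfer}
Let $\calP$ be an $(\eps,\delta)$-DP protocol in the perfect shuffle model in which each user sends at most $s$ messages of $\ell$ bits, and let the parameters be as in Theorem~\ref{thm:main}. There is a protocol with $M$ messages per user such that, for every $\gamma$-imperfect shuffler, its output has the same distribution as that of $\calP$ and the view of the curator is $(\eps,\delta+(1+e^\eps)2^{-\sigma})$-DP.
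\end{theorem}

The compiler re-encodes the messages of $\calP$; we make no claim about running $\calP$ unchanged. It requires no structure from $\calP$, it tolerates collusion between the curator and half of the users, and it also works when all messages pass through a single imperfect shuffler, a setting left open in \cite{GKMNZ23}.

We complement these results with lower bounds. They hold for messages of any length, and users may run different randomizers.

\begin{theorem}\label{thm:lower}
Let $n\ge16$, and consider a $\sigma$-secure $(1,\ell)$-emulator with $M$ messages per user.
\begin{enumerate}
\item If $\ell\ge\log n$ and $\sigma\ge2$, then $M=\Omega(e^{\gamma/2}/(1+\gamma))$.
\item If $0<\gamma\le1$, $\sigma\ge\log(7n/\gamma)$, and $2\log n\le\ell\le n$, then $M\ge\ell/48$.
\end{enumerate}
\end{theorem}

Hence for strings of length $\lceil2\log n\rceil$ and $2\le\sigma\le n^{o(1)}$, \emph{a perfect shuffler can be emulated with $n^{o(1)}$ messages if and only if $\gamma=o(\log n)$}. The second part shows that the linear dependence on $\ell$ is necessary. It also separates shuffling from summation, for which a constant number of messages suffices at constant $\gamma$ and inverse-polynomial security error~\cite{GKMNZ23}.

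Finally, we relate the remaining gap to a problem in coding theory. Call a $(1,\ell)$-emulator \emph{additive modulo $Q$} if there are a finite abelian group $\mathbb G$ with $Q\mathbb G=0$ and maps $\phi,\psi_1,\ldots,\psi_M$ into $\mathbb G$ with two properties: every possible encoding $(T_1,\ldots,T_M)$ of a string $x$ satisfies $\sum_\rho\psi_\rho(T_\rho)=\phi(x)$, and $\sum_{i=1}^n\phi(x_i)$ determines the multiset of the $x_i$. Our emulator is additive with $Q=n^{O(1)}$.

\begin{theorem}\label{thm:ldc}
Let $n\ge16$, $0<\gamma\le1$, $\sigma\ge\log(7n/\gamma)$, and $\ell\ge\log(2n)$. Suppose that a $\sigma$-secure $(1,\ell)$-emulator with $M\le n/12$ messages is additive modulo $Q$. Then there is a code $\{0,1\}^k\to\Z_Q^{nM}$ with $k\ge(n-1)/\log Q$ in which each message bit can be decoded from each of at least $n/(12M)$ disjoint sets of $M$ coordinates.
\end{theorem}

This is an $M$-query locally decodable code that tolerates a $1/(36M^2)$ fraction of errors. If $M$ and $\log Q$ were polylogarithmic, it would have length $k\,\mathrm{polylog}\,k$ and $\mathrm{polylog}\,k$ queries. To our knowledge, no such code is known. For comparison, the constant-rate codes of Kopparty, Meir, Ron-Zewi, and Saraf~\cite{KMRS17} use $2^{O(\sqrt{\log k\log\log k})}$ queries, a bound of the same form as ours.

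\subsection{Overview of our Techniques}
The obvious attempt is to split each string into secret shares. But if the curator can tell which shares belong together, then each additional share gives it one more hint about the sender. We need an encoding from which the multiset can be decoded even though no individual contribution can be isolated.

\paragraph{From shuffling to sparse summation.}
By hashing, it suffices to securely sum sparse vectors of dimension $k=O(ns)$. A user could run split-and-mix on its nonzero coordinates alone, tagging each share with the name of its coordinate. The tags are then the secret, and their positions carry information about who sent them. Cover traffic reduces this leakage, but only polynomially in the amount of traffic. This is far from enough for security error $2^{-\sigma}$.

\paragraph{Making the tags $t$-wise independent.}
We therefore use a locally decodable code in the transposed direction. To write to coordinate $y$, a user writes to the $m$ cells that a local decoder would read in order to recover coordinate $y$. For Reed--Muller codes decoded along random curves of degree $t$, any $t$ of these cells are independent of $y$. A fixed linear map takes the cell totals to the desired sum.

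\paragraph{Hiding the tags.}
Each user also sends cover messages, tagged with random home cells, in randomly chosen rounds. We expand the distribution of the shuffled tags by inclusion--exclusion over the $m$ cells of one user. Terms involving at most $t$ cells do not depend on $y$. Our main estimate, Lemma~\ref{lem:diff}, shows that a term involving $j$ cells has norm at most $(2m)^{-j}$, for every imperfect shuffler and despite correlations between rounds. Weak hiding of each cell is thus amplified to hiding of $y$ with error $2^{-t}$.

\paragraph{Putting things together.}
It remains to hide the values attached to the tags. The cover messages carry shares of zero, and they connect all contributions to a cell, so that only the cell total is visible. Users also add random parity checks of the code, which makes the cell totals uniform on a coset determined by the output. The whole view can then be simulated from the output and the tags.

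\paragraph{Lower bounds.}
Suppose that one user holds $x$, and that a few of the received messages intersect every valid encoding of $x$ that can be assembled from the view. One of these messages belongs to that user, and its position helps to identify the user. So the view must contain many disjoint encodings of $x$, for most $x$. These are the decoding sets of Theorem~\ref{thm:ldc}.

\subsection{Preliminaries}
Logarithms are in base $2$, and $\TVD(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. We write $\be_a$ for a standard basis vector, and call a vector $s$-sparse if it has at most $s$ nonzero entries. We use the Chernoff bound $\PPr{X\le\E[X]/2}\le e^{-\E[X]/8}$ for binomial $X$. The following is immediate from Definition~\ref{def:shuffler}.

\begin{fact}\label{fact:cond}
Conditioned on the permutations of some rounds, a $\gamma$-imperfect shuffler is $\gamma$-imperfect on the other rounds. Conditioned on all positions of some users, it is $\gamma$-imperfect on the other users.
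\end{fact}

Apart from this fact, our security proof uses the shuffler only through the next lemma.

\begin{lemma}\label{lem:spread}
Fix a user $i$, a set $R$ of rounds, and for each $\rho\in R$ a set $C_\rho$ of $K$ users other than $i$. Condition a $\gamma$-imperfect shuffler on all positions except those of $C_\rho\cup\{i\}$ in the rounds $\rho\in R$. Then for every $U\subseteq R$ and all positions $(p_\rho)_{\rho\in U}$,
\[\PPr{\pi_\rho(i)=p_\rho\text{ for all }\rho\in U}\le(1+Ke^{-\gamma})^{-|U|}.\]
\end{lemma}
\begin{proof}
Take an outcome $\vec\pi$ that satisfies both the conditioning and the event. For each $\rho\in U$, choose $j_\rho\in C_\rho\cup\{i\}$ and exchange $i$ with $j_\rho$ in round $\rho$. The result satisfies the conditioning and has probability at least $e^{-\gamma|\{\rho:j_\rho\ne i\}|}\PPr{\calS=\vec\pi}$. It determines each $j_\rho$, as the user in position $p_\rho$, and therefore it determines $\vec\pi$. Summing over all $\vec\pi$ and all choices proves the claim.
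\end{proof}

\subsection{Related Work}
Differentially oblivious shufflers~\cite{GKLX22,ZS22} amplify the privacy of locally private randomizers. As observed in \cite{GKMNZ23}, this applies to imperfect shufflers with an additive loss of $\gamma$ in $\eps$. It does not cover general multi-message protocols. Balle, Bell, and Gasc\'on~\cite{BBG23} analyze amplification and split-and-mix for another approximate shuffler. Secure shuffling with sublinear communication is known when users can interact~\cite{MSZ15,BBG23}. Jakobsen and Orlandi~\cite{JO16} use obfuscation to enlarge the capacity of an anonymous channel, whereas we improve its anonymity.

Several of our ingredients have precedents. Reading a polynomial privately along a random curve goes back to locally random reductions and private information retrieval (PIR)~\cite{BFKR97,CGKS98}; see also \cite{BIW07}. Reversing PIR to write privately appears in \cite{OS97}, and Riposte~\cite{CBM15} uses it for anonymous messaging with non-colluding servers. The closest work in technique is that of Ishai, Kelkar, Lee, and Ma~\cite{IKLM24}, who, following \cite{IKOS06}, send PIR queries through a shuffler and obtain single-server PIR with inverse-polynomial statistical error. Our cover messages play the role of the clones of \cite{FMT21}, and Lemma~\ref{lem:pair} is a biased version of the two-party step in \cite{IKOS06}. That secret sharing amplifies noise in leakage is familiar from side-channel security~\cite{DDF14}. Our counting argument for Theorem~\ref{thm:lower} is in the spirit of Katz and Trevisan~\cite{KT00}.

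\section{A Simple Reduction}\label{sec:reduction}
In this section, we reduce emulation to the summation of sparse vectors. This is a zero-error variant of the sketching reduction of \cite{BBGLR20}.

\begin{lemma}\label{lem:reduction}
Let $k=32ns$, and let $\calQ$ be a set of primes whose product exceeds $ns$. Suppose that for each $q\in\calQ$ there is a robust protocol for summing $s$-sparse vectors in $\F_q^k$ with at most $M_0$ messages and security error $\xi$. Then there is a robust $(s,\ell)$-emulator with at most $(\ell+1)|\calQ|M_0$ messages and security error $(\ell+1)|\calQ|\xi$. If instead $k=2^\ell$, the same holds without the factors $\ell+1$.
\end{lemma}
\begin{proof}
We first find functions $\eta_0,\ldots,\eta_\ell:\{0,1\}^\ell\to[k]$ such that every nonempty set $Y$ of at most $2ns$ strings has an element that is alone in its bucket under some $\eta_j$. Let $u=|Y|\ge2$, and let $\eta$ be a random function. If $\eta$ isolates no element of $Y$, then at least $u/2$ elements collide with an earlier element. This has probability at most $2^u(u/k)^{u/2}\le2^{-u}$. So $\ell+1$ random functions fail with probability at most $\sum_{u\ge2}2^{\ell u}2^{-(\ell+1)u}\le\frac12$, and we fix a successful choice.

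A user holding $X_i$ forms the $s$-sparse vectors $\sum_{x\in X_i}\be_{\eta_j(x)}$. For each $j$ and each $q\in\calQ$, the users sum these vectors modulo $q$, using separate rounds and fresh randomness. By the Chinese remainder theorem, the curator obtains the sums over the integers. These determine $\sum_iX_i$. Indeed, the multiplicities of two different candidates differ on a set $Y$ as above, and the candidates have different counts in the bucket of an isolated element of $Y$. If $k=2^\ell$, we use a single bijection in place of the $\eta_j$.

For security, two inputs with the same multiset have the same sum in every instance. Switch the instances from one input to the other, one at a time. Conditioning on the messages and permutations of the other instances and applying Fact~\ref{fact:cond}, we see that each switch costs at most $\xi$.
\end{proof}

\section{From Imperfect to Perfect Shuffling}
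In this section, we state our guarantee for sparse summation and use it to prove Theorems~\ref{thm:main} and~\ref{thm:transfer}. The following is the transposed form of a linear locally decodable code with $t$-private queries.

\begin{definition}[Private code]\label{def:code}
A $(k,N,m,t)$-private code over $\F_q$ consists of a linear map $H:\F_q^N\to\F_q^k$ and, for each $y\in[k]$, a distribution $\calD_y$ on lists $((a_1,w_1),\ldots,(a_m,w_m))\in([N]\times\F_q)^m$ such that
\begin{enumerate}
\item $H(\sum_jw_j\be_{a_j})=\be_y$ with probability $1$, and
\item for each $S\subseteq[m]$ with $|S|\le t$, the distribution of $(a_j)_{j\in S}$ does not depend on $y$.
\end{enumerate}
\end{definition}

We call the elements of $[N]$ \emph{cells}, and call the vectors $\sum_jw_j\be_{a_j}$ arising from $\calD_y$ the \emph{$y$-words}. A list of \emph{checks} is a list of $2m$-sparse vectors $c_1,\ldots,c_N\in\ker H$ whose span contains the difference of any two $y$-words, for every $y$. Such a list always exists: choose a basis from among these differences and pad it with zero vectors. Note also that $k\le N$, since $H$ is onto.

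The next lemma is standard, and we include a proof in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:rm}
Let $d,h,t$ be positive integers, let $m=tdh$, and let $q>m$ be prime. For every $k\le h^d$, there is a $(k,q^d,m,t)$-private code over $\F_q$.
\end{lemma}

In Section~\ref{sec:sparse}, we show that every private code gives a protocol.

\begin{theorem}\label{thm:sparse}
Let $q$ be an odd prime, suppose that there is a $(k,N,m,t)$-private code over $\F_q$, and let $\nu=\lceil N/n\rceil$. There is a robust protocol for summing $s$-sparse vectors in $\F_q^k$ with
\[M=O\big(e^{3\gamma}t^3m^3\nu(s+\nu)\big)\]
messages of $O(\log(Nq))$ bits and security error at most $10qN(nM)^22^{-t}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C$ be a large constant, and set
\[k=32ns,\qquad t=\lceil C\lambda\rceil,\qquad d=\left\lceil\sqrt{\log n/\log\lambda}\right\rceil,\qquad h=\lceil k^{1/d}\rceil,\qquad m=tdh.\]
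By Chebyshev's estimates, the product of the primes in $(m,2m]$ is $2^{\Omega(m)}$. This exceeds $ns$ because $m\ge C\log n$. Let $\calQ$ be a minimal set of these primes with product exceeding $ns$. Then $|\calQ|=O(\log n)$, and the product is at most $2mns$.

For $q\in\calQ$, Lemma~\ref{lem:rm} gives a private code. Since $d\le t$ and $h\le2k^{1/d}$, its length satisfies
\begin{equation}\label{eq:N}
N=q^d\le(2tdh)^d\le(4t^2)^dk.
\end{equation}
Write $L=\sqrt{\log n\log\lambda}$. From $2\le\lambda\le n$ we get $d\log\lambda\le2L$ and $(\log n)/d\le L$. Hence $t$, $m$, and $\nu/s$ are all at most $2^{O(L\log C)}$, and Theorem~\ref{thm:sparse} uses at most $M_0=s^2e^{3\gamma}2^{O(L\log C)}$ messages. Lemma~\ref{lem:reduction} now gives the claimed number of messages. As $L\le\log n\le\lambda$, each message has $O(\log n)$ bits, and the security error is at most
\[(\ell+1)|\calQ|\cdot\max_{q\in\calQ}10q^{d+1}(nM_0)^22^{-t}\le2^{O(\lambda\log C)-C\lambda}\le2^{-\sigma}\]
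for $C$ large enough.

If $2^\ell\le n^{1-\alpha}$, take instead $k=2^\ell$ and $d=\lceil\alpha\log n/\log(4t^2)\rceil$. Then \eqref{eq:N} gives $N\le4t^2n$, and $h\le\min\{n,2(4t^2)^{1/\alpha}\}$. So $M_0=se^{3\gamma}\lambda^{O(1/\alpha)}$, and the message length and error are bounded as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Each user runs the randomizer of $\calP$ and gives the resulting messages to the emulator. The curator recovers their multiset $\mathsf X(x)$ and runs the analyzer of $\calP$ on a random ordering of it. The output distribution is unchanged.

Fix a shuffler. For each possible multiset $X$, fix one way of dividing it among the users, and let $\Sim(X)$ be the view in the emulator on that input. Then $\TVD(\View(x),\Sim(\mathsf X(x)))\le2^{-\sigma}$ for every dataset $x$, and $\Sim(\mathsf X(\cdot))$ is $(\eps,\delta)$-DP by post-processing. For neighboring $x,x'$ and every event $E$, it follows that
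\[\PPr{\View(x)\in E}\le e^\eps\big(\PPr{\View(x')\in E}+2^{-\sigma}\big)+\delta+2^{-\sigma}.\qedhere\]
\end{proof}

\paragraph{Colluding users.}
Suppose that at most $n/2$ users send arbitrary messages, and that the curator knows these messages and their positions. By Fact~\ref{fact:cond} and robustness, the view can be simulated from the multiset of the honest users. The compiler therefore preserves robust shuffle privacy in the sense of \cite{BCJM21} against such coalitions.

\paragraph{A single shuffler.}
If one $\gamma$-imperfect shuffler permutes all $nM$ messages, the users prefix each message with its round number. Condition on the set of positions occupied by each round, which is independent of the inputs. The relative orders within the rounds then satisfy Definition~\ref{def:shuffler}, so Theorems~\ref{thm:main} and~\ref{thm:transfer} apply, with $\lceil\log M\rceil$ extra bits per message.

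\paragraph{Running time.}
At the cost of another factor $O(\ell)$ in $M$, all parties can run in time $\mathrm{poly}(n,M)$ once the hash functions are fixed. The proof of Lemma~\ref{lem:reduction} needs only $2ns$-wise independent functions, and Appendix~\ref{app:proofs} gives explicit checks. For decoding, the users also sum the vectors $\sum_{x\in X_i}x_b\,\be_{\eta_j(x)}$ for each bit position $b\in[\ell]$. A nonempty bucket contains copies of just one string if and only if each of its bit sums is zero or equals its count. The curator repeatedly finds such a bucket and subtracts its contents from all the sums.

\section{Security of the Sparse Summation Protocol}\label{sec:sparse}
In this section, we prove Theorem~\ref{thm:sparse}. We define the protocol, show in Section~\ref{sec:tags} that its tags are almost independent of the inputs, and show in Section~\ref{sec:values} that its values can be simulated. Set
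\[r=\lceil64te^\gamma\rceil,\qquad K=\lceil32m^2re^\gamma\rceil,\qquad B=sm+4t\nu m.\]
We assume that $n\ge16K$, and treat smaller $n$ at the end. Partition the cells into $G\le32K\nu$ nonempty \emph{zones} of at most $n/(16K)$ cells each. A \emph{step} is a triple $(j,g,u)\in[B]\times[G]\times[r]$. Each step has two rounds, which are said to belong to zone $g$. Thus $M=2rBG=O(e^{3\gamma}t^3m^3\nu(s+\nu))$.

\begin{definition}[Sparse summation protocol]\label{def:protocol}
A user writes its input as $\sum_{l=1}^s\beta_l\be_{y_l}$, allowing $\beta_l=0$, and proceeds as follows with independent random choices.
\begin{enumerate}
\item \emph{Entries.} For each $l\in[s]$, sample a list from $\calD_{y_l}$ and multiply its coefficients by $\beta_l$. Then, $2t\nu$ times, sample a uniform check, write it as a list of $2m$ cell--coefficient pairs, and multiply the coefficients by a uniform \emph{multiplier} in $\F_q$. Pairs with coefficient zero are kept. Concatenate these lists into entries $(a_1,w_1),\ldots,(a_B,w_B)$.
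\item \emph{Homes.} In each zone, choose a uniform \emph{home} cell.
\item \emph{Tags.} In each step $(j,g,u)$, choose one of the two rounds uniformly as the \emph{data slot}. The other is the \emph{cover slot}. The data slot has tag $a_j$ if $a_j$ lies in zone $g$, and is blank otherwise. According to a fair \emph{cover coin}, the cover slot is either tagged with the home in zone $g$ or blank.
\item \emph{Values.} The $r$ tagged data slots of entry $j$ form a \emph{data packet} with total $w_j$. The tagged cover slots of zone $g$ form a \emph{cover packet} with total $0$. Give the slots of each packet uniform values in $\F_q$, conditioned on adding up to its total. Send the pair (tag, value) in each tagged slot, and $\bot$ in each blank slot.
\end{enumerate}
The curator computes the sum $Z_a$ of all values with tag $a$, for each cell $a$, and outputs $HZ$.
\end{definition}

A user contributes $\sum_jw_j\be_{a_j}$ to $Z$, and $H$ maps this vector to the user's input. So the output is always correct. Taking $\psi(a,v)=vH\be_a$ and $\psi(\bot)=0$ in each instance shows that the resulting emulator is additive modulo $\prod_{q\in\calQ}q$.

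From now on, we fix the number $n'\in[n/2,n]$ of users and a $\gamma$-imperfect shuffler. We will use three events:
\begin{itemize}
\item[$\calE_1$:] For every round and every cell $a$ in its zone, at least $K$ users have home $a$ and have this round as a cover slot.
\item[$\calE_2$:] Every check is sampled by some user.
\item[$\calE_3$:] Any two packets of different users that have the same tag, and are not both data packets, share at least $r/16$ rounds.
\end{itemize}

\begin{lemma}\label{lem:events}
The events $\calE_1,\calE_2,\calE_3$ fail with probability at most $NMe^{-t}$, $Ne^{-t}$, and $(nM)^2e^{-t}$, respectively.
\end{lemma}
\begin{proof}
Each count in $\calE_1$ is binomial with mean at least $\frac n2\cdot\frac12\cdot\frac{16K}n=4K$, so it is below $K$ with probability at most $e^{-K/2}\le e^{-t}$. The users sample at least $t\nu n\ge tN$ checks, so a given check is missed with probability at most $e^{-t}$.

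For $\calE_3$, fix the entries and homes. There are at most $n(B+G)\le nM$ packets. For each relevant pair there are $r$ steps in each of which, independently, the two packets occupy the same round with probability at least $1/8$. The pair therefore fails with probability at most $e^{-r/64}\le e^{-t}$. Union bounds give the three claims.
\end{proof}

\subsection{Hiding the Tags}\label{sec:tags}
Let $\Tags(x)$ be the view on input $x$ with the values erased. Its distribution depends on $x$ only through the indices $y_l$ of the users. We study the effect of one such index, belonging to a user $i$, and number the corresponding entries $1,\ldots,m$.

Fix the homes and slots of all users so that $\calE_1$ holds, and fix the cells of all other entries. For $b\in([N]\cup\{\bot\})^m$, let $P_b$ be the distribution of the shuffled tags when the $m$ entries have cells $b_1,\ldots,b_m$. Here $b_j=\bot$ means that all data slots of entry $j$ are blank. The randomness in $P_b$ comes from the cover coins and the shuffler. For $a\in[N]^m$ and $T\subseteq[m]$, let $a^T$ agree with $a$ on $T$ and equal $\bot$ elsewhere. Define the signed measures
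\[\Delta_S(a)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}P_{a^T}\qquad(S\subseteq[m]).\]
Then $\Delta_S(a)$ depends only on $(a_j)_{j\in S}$, and by M\"obius inversion,
\begin{equation}\label{eq:mobius}
P_a=\sum_{S\subseteq[m]}\Delta_S(a).
\end{equation}

\begin{lemma}\label{lem:diff}
For all $a\in[N]^m$ and $S\subseteq[m]$, we have $\|\Delta_S(a)\|_1\le(2m)^{-|S|}$.
\end{lemma}
\begin{proof}
For $j\in S$, let $R_j$ be the $r$ rounds that are data slots of user $i$ for entry $j$ in the zone of $a_j$. These sets are disjoint, and we let $R$ be their union. For each $\rho\in R_j$, use $\calE_1$ to choose a set $C_\rho$ of $K$ users who have home $a_j$ and cover slot $\rho$. Note that $i\notin C_\rho$.

Condition on all cover coins except those of $C_\rho$ in the rounds $\rho\in R$, and on all positions except those of $C_\rho\cup\{i\}$ in these rounds. The distribution of this information is the same for every $T\subseteq S$. By the triangle inequality, it suffices to prove the bound after conditioning.

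In each round $\rho\in R_j$, the users $C_\rho\cup\{i\}$ now occupy a fixed set of $K+1$ positions. For each such position $p$, let $z_{\rho,p}=1$ if it carries the tag $a_j$, and $z_{\rho,p}=-1$ if it is blank. The shuffled tags are a function of $z$, and the function does not depend on $T$. Let $J_\rho=\pi_\rho(i)$. Given $J$, the sign $z_{\rho,J_\rho}$ for $\rho\in R_j$ is $1$ if $j\in T$ and $-1$ otherwise. All other signs are independent and uniform. So in the experiment defining $P_{a^T}$, the density of $z$ with respect to the uniform distribution is
\[\E_J\Bigg[\prod_{j\in T}\prod_{\rho\in R_j}(1+z_{\rho,J_\rho})\prod_{j\in S\setminus T}\prod_{\rho\in R_j}(1-z_{\rho,J_\rho})\Bigg].\]
The alternating sum of these densities over $T\subseteq S$ is
\[f(z)=\E_J\prod_{j\in S}\Bigg(\prod_{\rho\in R_j}(1+z_{\rho,J_\rho})-\prod_{\rho\in R_j}(1-z_{\rho,J_\rho})\Bigg)=2^{|S|}\sum_U\sum_{p}\PPr{J_U=p}\prod_{\rho\in U}z_{\rho,p_\rho}.\]
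Here $U$ ranges over the subsets of $R$ that meet every $R_j$ in an odd number of rounds, and $p=(p_\rho)_{\rho\in U}$ ranges over tuples of positions. Monomials with different $(U,p)$ are orthonormal for uniform $z$. By Lemma~\ref{lem:spread}, $\PPr{J_U=p}\le\theta^{|U|}$, where $\theta=e^\gamma/K\le1/(32m^2r)$. Since each $U$ meets every $R_j$,
\[\E_z[f^2]=4^{|S|}\sum_U\sum_p\PPr{J_U=p}^2\le4^{|S|}\sum_U\theta^{|U|}\le\Big(4\big((1+\theta)^r-1\big)\Big)^{|S|}\le(8r\theta)^{|S|}\le(2m)^{-2|S|}.\]
The norm we want is at most $\E_z|f|\le\sqrt{\E_z[f^2]}$.
\end{proof}

\begin{lemma}\label{lem:tags}
For any two inputs $x,x'$, we have $\TVD(\Tags(x),\Tags(x'))\le NMe^{-t}+ns2^{-t}$.
\end{lemma}
\begin{proof}
The homes and slots are independent of the input, so we may fix them to satisfy $\calE_1$ at a cost of $NMe^{-t}$. We then change the at most $ns$ indices one at a time. Consider a change from $y$ to $y'$, and condition on the cells of all other entries. Let $a$ and $a'$ be the cells sampled from $\calD_y$ and $\calD_{y'}$. Definition~\ref{def:code} gives $\E\Delta_S(a)=\E\Delta_S(a')$ whenever $|S|\le t$. By \eqref{eq:mobius} and Lemma~\ref{lem:diff},
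\[\TVD(\E P_a,\E P_{a'})\le\sum_{j>t}\binom mj(2m)^{-j}\le\sum_{j>t}2^{-j}=2^{-t}.\qedhere\]
\end{proof}

\subsection{Hiding the Values}\label{sec:values}
We first show that two packets sharing many rounds reveal only their combined total.

\begin{lemma}\label{lem:pair}
Fix all slots and tags. Let $A,A'$ be packets of different users that have the same tag and share at least $r/16$ rounds, and fix all values outside $A\cup A'$. Let $V$ be the view when their totals are $w$ and $w'$. Let $V^*$ be the view when the values in $A\cup A'$ are uniform conditioned only on adding up to $w+w'$. Then $\TVD(V,V^*)\le q2^{-t}$.
\end{lemma}
\begin{proof}
Let $R$ be the set of shared rounds, and condition on all positions except those of the two users in these rounds. Let $o\in\{0,1\}^R$ record which user comes first in each of them. By Lemma~\ref{lem:spread} with $K=1$, and since $1+u\ge2^u$ for $u\in[0,1]$, every value of $o$ has probability at most $2^{-|R|e^{-\gamma}}\le2^{-4t}$.

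As the two tags agree, the view is a function of the vector $\zeta$ that lists the values of $A\cup A'$ by round and position. In the experiment $V^*$, this vector is uniform on the hyperplane where the coordinates add up to $w+w'$, and it is independent of $o$. The total of $A$ is a linear form $L_o(\zeta)$ with coefficients in $\{0,1\}$. It is uniform in $\F_q$, and conditioning on $L_o(\zeta)=w$ yields the experiment $V$. The likelihood ratio of $\zeta$ between the two experiments is therefore
\[q\,\mathbf{Pr}_o[L_o(\zeta)=w]=1+\sum_{\chi\ne1}\chi(-w)\,\E_o[\chi(L_o(\zeta))],\]
where $\chi$ ranges over the additive characters of $\F_q$.

If $o\ne o'$, then $L_o-L_{o'}$ has a coefficient $1$ and a coefficient $-1$. Since $q$ is odd, this form is nonconstant on the hyperplane, and so its value is uniform. Hence for $\chi\ne1$ and an independent copy $o'$ of $o$,
\[\E_\zeta\big|\E_o[\chi(L_o(\zeta))]\big|^2=\PPr{o=o'}\le2^{-4t}.\]
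By Cauchy--Schwarz, $\TVD(V,V^*)\le\frac{q-1}2\,2^{-2t}\le q2^{-t}$.
\end{proof}

We now define the simulator. Fix a $y$-word $\omega_y$ for each $y\in[k]$. Given $X\in\F_q^k$ and a sequence of shuffled tags, $\Sim_X$ samples $Z$ uniformly from the coset
\begin{equation}\label{eq:coset}
\sum_yX_y\omega_y+\mathrm{span}(c_1,\ldots,c_N).
\end{equation}
For each cell $a$ that occurs as a tag, it then gives the positions tagged $a$ uniform values conditioned on adding up to $Z_a$.

\begin{lemma}\label{lem:values}
If $\sum_ix_i=X$, then $\TVD(\View(x),\Sim_X(\Tags(x)))\le4qN(nM)^22^{-t}$.
\end{lemma}
\begin{proof}
Condition on all choices in the first three parts of Definition~\ref{def:protocol} except the multipliers, and suppose that $\calE_1,\calE_2,\calE_3$ hold. Join two packets by an edge if they satisfy the hypothesis of Lemma~\ref{lem:pair}. By $\calE_1$, each cell $a$ is the home of at least two users. By $\calE_3$, the cover packets with tag $a$ form a clique, and each data packet with tag $a$ is adjacent to one of them. So the packets with tag $a$ are nonempty and form a connected graph. Choose a spanning tree for each cell.

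Process the at most $nM$ tree edges in turn. For each edge, add a fresh uniform element of $\F_q$ to the total of one endpoint and subtract it from the total of the other. Conditioned on the multipliers, the earlier shifts, and the values of the other packets, this is the change from $V$ to $V^*$ in Lemma~\ref{lem:pair}. Altogether, the view moves by at most $nMq2^{-t}$.

The shifts do not change the vector $Z$ of cell totals. After the shifts, and given $Z$, the packet totals in each cell $a$ are uniform conditioned on adding up to $Z_a$, independently over cells. The same is then true of the individual values with tag $a$. This distribution is invariant under reordering those values, so it describes the shuffled values for every outcome of the shuffler.

Finally, $Z$ is a fixed vector plus a random combination of checks. The fixed vector lies in the coset \eqref{eq:coset}, because every $y$-word is congruent to $\omega_y$ modulo the checks. By $\calE_2$, the combination is uniform on the span of the checks. So $Z$ is uniform on \eqref{eq:coset} and independent of the shuffler, and the modified view is distributed exactly as $\Sim_X(\Tags(x))$. Adding the three failure probabilities from Lemma~\ref{lem:events} proves the bound.
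\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $x,x'$ have the same sum $X$. If $n\ge16K$, then Lemmas~\ref{lem:tags} and~\ref{lem:values} give
\[\TVD(\View(x),\View(x'))\le8qN(nM)^22^{-t}+NMe^{-t}+ns2^{-t}\le10qN(nM)^22^{-t}.\]

If $n<16K$, we use ordinary split-and-mix, which is also additive. Each coordinate $y\in[k]$ has $r$ rounds of its own. In these rounds, every user sends a packet with tag $y$ whose total is coordinate $y$ of its input. Then $M=kr\le Nr\le16K\nu r$, which is within the claimed bound. Applying Lemma~\ref{lem:pair} along a spanning tree for each coordinate shows that the view is within $knq2^{-t}$ of a distribution that depends only on $X$.
\end{proof}

\section{Lower Bounds}
In this section, we prove Theorems~\ref{thm:lower} and~\ref{thm:ldc}. Each user holds one string. The \emph{pool} of an execution is $W=(W_1,\ldots,W_M)$, where $W_\rho$ is the multiset of the $n$ messages in round $\rho$. Every ordering has positive probability under a $\gamma$-imperfect shuffler, so by correctness the pool determines the multiset of inputs. All shufflers in this section have independent rounds, so the bounds hold in the original model of \cite{GKMNZ23}.

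\subsection{Dependence on the Distortion}
\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
We may assume that $p:=2e^{-\gamma/2}\le\frac12$. Let $a=\lfloor n/2\rfloor$ and $A=[a]$. In each round, draw $\pi$ with probability proportional to $e^{-\gamma D}$, where $D=|\pi(A)\setminus A|$. An exchange alters $D$ by at most one, so this shuffler is $\gamma$-imperfect. As $\PPr{D=j}\propto\binom aj\binom{n-a}je^{-\gamma j}$, we have
\[\E[D^2]=\sum_j(j+1)^2\,\PPr{D=j+1}=e^{-\gamma}\sum_j(a-j)(n-a-j)\,\PPr{D=j}\le\frac{e^{-\gamma}n^2}4.\]
Since $|\pi(A)\triangle A|=2D$, Markov's inequality gives $\sum_\rho|\pi_\rho(A)\triangle A|\le pnM$ with probability at least $\frac12$. At most $2^{nMH_2(p)}$ tuples of sets satisfy this inequality, where $H_2$ is the binary entropy.

The multisets of messages sent by the users in $A$, one for each round, determine the multiset of their inputs. Otherwise we could complete two conflicting executions with the same messages from the other users, contradicting correctness. So from the view we can compute a list of at most $2^{nMH_2(p)}$ candidates that contains the input multiset of $A$ with probability at least $\frac12$.

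Now assign $n$ fixed distinct strings to the users in uniformly random order. If we replace the view by an independent view for one fixed assignment, the success probability drops by at most $2^{-\sigma}\le\frac14$. Hence $2^{nMH_2(p)}\ge\frac14\binom na\ge2^{n/2}$. The claim follows from $H_2(p)=O((1+\gamma)e^{-\gamma/2})$.
\end{proof}

\subsection{Reduction to Locally Decodable Codes}
An \emph{$x$-edge} of a pool $W$ is a pair $(j,T)$, where $T=(T_1,\ldots,T_M)$ is a possible encoding of $x$ by user $j$ and $T_\rho\in W_\rho$ for every $\rho$. A \emph{hitting set} for $x$ consists of a set $D_0$ of users and sets $D_1,\ldots,D_M$ of messages such that every $x$-edge has $j\in D_0$ or $T_\rho\in D_\rho$ for some $\rho$. Its \emph{units} are the users in $D_0$ and, for each $\rho$, the elements of $W_\rho$ that lie in $D_\rho$, counted with multiplicity. Let $\tau_x(W)$ be the smallest number of units in a hitting set for $x$.

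\begin{lemma}\label{lem:pool}
Let $0<\gamma\le1$ and $\sigma\ge\log(7n/\gamma)$, and consider a $\sigma$-secure $(1,\ell)$-emulator with $M\le n/12$. Fix a string $x_0$. There are an execution in which all users hold $x_0$, with pool $W$, and a set $X^*$ of at least $2^{\ell-1}$ other strings, such that $\tau_x(W)\ge n/12$ for all $x\in X^*$.
\end{lemma}
\begin{proof}
Let $W^0$ be the random pool when all users hold $x_0$, and fix $x\ne x_0$. In \emph{experiment $i$}, user $i$ holds $x$ and all others hold $x_0$. Its pool $W^i$ is obtained from $W^0$ by replacing the messages of user $i$. A hitting set for $W^0$, enlarged by those new messages that did not occur in their round of $W^0$, is a hitting set for $W^i$. It gains at most one unit per round, so
\[1\le\tau_x(W^i)\le\tau_x(W^0)+M.\]

Consider a curator who computes a minimum hitting set from the pool by a fixed rule and picks one of its units uniformly. In experiment $i$, let $u_i(j)$ be the probability that the unit is user $j$, and let $v_i(j)$ be the probability that it is a message sent by user $j$. The choice is uniform over a set of users and sent messages that does not depend on the permutations, so it is independent of the shuffler. The actual encoding of user $i$ gives an $x$-edge, which must be hit. Therefore
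\begin{equation}\label{eq:hit}
u_i(i)+v_i(i)\ge\E\left[\frac1{\tau_x(W^0)+M}\right].
\end{equation}

All $n$ experiments have the same multiset of inputs, so $u_i(i)\le u_1(i)+2^{-\sigma}$. To bound $v_i(i)$, use the shuffler that in each round gives $\pi$ weight $e^\gamma$ if $\pi(i)\le n/2$ and weight $1$ otherwise. Let $p_1$ be the probability that user $i$ lands in the first half, and $p_0$ the same probability for any other user. With $\mu=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$, we have $p_0\le\mu$, and so
\[p_1-p_0\ge p_1-\mu=\frac{\mu(1-\mu)(e^\gamma-1)}{1+\mu(e^\gamma-1)}\ge\frac\gamma7.\]
If the chosen unit is a message, let the curator accept when it lies in the first half. If the unit is a user, let the curator accept with probability $p_0$. In experiment $j$, the acceptance probability is $p_0+(p_1-p_0)v_j(i)$. Security now gives $v_i(i)\le v_1(i)+7\cdot2^{-\sigma}/\gamma$.

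Summing \eqref{eq:hit} over $i$ and using $\sum_i(u_1(i)+v_1(i))=1$, we obtain
\[n\,\E\left[\frac1{\tau_x(W^0)+M}\right]\le1+n2^{-\sigma}+\frac{7n2^{-\sigma}}\gamma\le3.\]
By Markov's inequality, $\tau_x(W^0)\ge n/6-M\ge n/12$ with probability at least $\frac12$. Averaging over the $2^\ell-1$ choices of $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
If $M>n/12$, we are done because $\ell\le n$. Otherwise take the execution, $W$, and $X^*$ from Lemma~\ref{lem:pool}, and let $u=\lceil n/12\rceil$. Fewer than $u$ users do not form a hitting set for any $x\in X^*$. So for every $Y\subseteq X^*$ of size $u$, we can greedily choose an $x$-edge for each $x\in Y$, with distinct users. Let these users send the chosen encodings, and let the others keep their messages. This is a possible execution whose inputs are $Y$ and $n-u$ copies of $x_0$.

Different sets $Y$ must give different pools. In round $\rho$, each of these pools is a multiset of size $n$ over the at most $n$ messages of $W_\rho$. So there are at most $\binom{2n-1}n^M\le4^{nM}$ such pools, and
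\[2nM\ge\log\binom{2^{\ell-1}}u\ge u\log\frac{2^{\ell-1}}u\ge\frac n{12}(\ell-\log n)\ge\frac{n\ell}{24}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldc}]
Take $W$ and $X^*$ from Lemma~\ref{lem:pool}, so that $|X^*|\ge n$. Let $\Gamma$ be the subgroup of $\mathbb G$ generated by $\phi(X^*)$. Distinct multisets of $n$ strings have distinct sums, so $|\Gamma|\ge\binom{2n-1}n\ge2^{n-1}$. Write $\Gamma\cong\Z_{d_1}\times\cdots\times\Z_{d_k}$ with $d_1>1$ and $d_1\mid\cdots\mid d_k\mid Q$. Then $k\ge(n-1)/\log Q$.

For a prime $p$ dividing $d_1$, we have $\Gamma/p\Gamma\cong\F_p^k$. Choose $x_1,\ldots,x_k\in X^*$ such that the $\phi(x_i)$ project to a basis. For each $z\in\{0,1\}^k$, there is then a homomorphism $\Gamma\to\Z_Q$ that sends each $\phi(x_i)$ to $z_iQ/p$. It extends to a homomorphism $\chi_z:\mathbb G\to\Z_Q$, because characters of $\Gamma$ extend to $\mathbb G$ and characters of $\mathbb G$ take values in the $Q$-th roots of unity. We encode $z$ as
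\[\big(\chi_z(\psi_\rho(w))\big)_{\rho\in[M],\,w\in W_\rho}\in\Z_Q^{nM},\]
with one coordinate for each copy of each message. Choosing one copy of each message of an $x_i$-edge gives $M$ coordinates that add up to $z_iQ/p$, and so determine $z_i$.

Finally, choose disjoint sets of this kind greedily. Suppose that fewer than $n/(12M)$ have been chosen. The messages all of whose copies have been used then account for fewer than $n/12$ units, so they do not form a hitting set for $x_i$. Some $x_i$-edge avoids them, and the process continues.
\end{proof}

\section{Conclusion and Discussion}
We have shown that for $\gamma=o(\log n)$, an imperfect shuffler can do the work of a perfect one at subpolynomial cost, and that this range of $\gamma$ is the largest possible. In particular, every approximate-DP shuffle protocol with $n^{o(1)}$ communication per user has a counterpart in the imperfect model with $n^{o(1)}$ communication, the same $\eps$, the same accuracy, and negligibly larger $\delta$. The construction is asymptotic, and its constants are too large for practical use.

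The optimal cost of emulation for constant $\gamma$ remains between $\Omega(\log n)$ and $2^{O(\sqrt{\log n\log\log n})}$. Better private codes would lower it by Theorem~\ref{thm:sparse}, and a polylogarithmic additive emulator would give new codes by Theorem~\ref{thm:ldc}. Our lower bounds use perfect correctness and statistical security, so emulators that may err, or that are only computationally secure, could be cheaper. The same is true of compilers that preserve DP without emulating the shuffler. It would also be interesting to find the right constant in the exponent of $e^{\Theta(\gamma)}$, and to obtain a compiler of similar cost that preserves $\delta=0$.

\appendix
\section{Additional Proofs}\label{app:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:rm}]
Identify the cells with $\F_q^d$, and identify $[k]$ with a subset of the grid $\{0,\ldots,h-1\}^d$. For each grid point $y$, let $f_y$ be the polynomial of degree less than $h$ in each variable that equals $1$ at $y$ and $0$ on the rest of the grid. Define $H\be_a=(f_y(a))_{y\in[k]}$.

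To sample from $\calD_y$, choose $v_1,\ldots,v_t\in\F_q^d$ uniformly, and put
\[a_j=y+jv_1+j^2v_2+\cdots+j^tv_t\qquad(j\in[m]).\]
Let $w_1,\ldots,w_m$ be the interpolation coefficients for which $g(0)=\sum_jw_jg(j)$ for every univariate $g$ of degree less than $m$. The elements $1,\ldots,m$ are distinct and nonzero in $\F_q$, so any $t$ of the $a_j$ are independent and uniform. If $f$ has degree less than $h$ in each variable, then its restriction to this curve has degree at most $td(h-1)<m$, and therefore
\begin{equation}\label{eq:interp}
\sum_jw_jf(a_j)=f(y).
\end{equation}
Taking $f=f_{y'}$ for each $y'\in[k]$ gives $H(\sum_jw_j\be_{a_j})=\be_y$.
\end{proof}

\paragraph{Explicit checks.}
For each cell $a$ outside the grid, choose a coordinate $i$ with $a_i\notin\{0,\ldots,h-1\}$, and let $a^{(b)}$ be $a$ with this coordinate replaced by $b$. Univariate interpolation gives coefficients $\kappa_b$ such that $c_a=\be_a-\sum_{b<h}\kappa_b\be_{a^{(b)}}$ is orthogonal to every polynomial of degree less than $h$ in each variable. In particular, $c_a\in\ker H$, and $c_a$ has at most $h+1\le2m$ nonzero entries. For grid points, set $c_a=0$.

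By induction on the number of coordinates outside $\{0,\ldots,h-1\}$, every vector is congruent modulo these checks to a vector supported on the grid. A vector supported on the grid and orthogonal to all the $f_y$ is zero. By \eqref{eq:interp}, the difference of two $y$-words is orthogonal to all these polynomials, so it lies in the span of the checks.

\end{document}
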